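# Compositional Automata Learning Can Require Exhaustive Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional automata learning infers the components of a concurrent system from queries to the whole system. Recent algorithms of this kind save orders of magnitude of queries in experiments. We show that, in the worst case, keeping the components apart is exponentially more expensive than learning monolithically. There are systems with two components, four actions and at most $s$ states per component that $\mathtt{L}^*$ learns with polynomially many queries. Yet every learner that never gives one component the whole alphabet needs $s^{\Omega(s)}$ queries, even with hypotheses of up to $2^{s^{1/8}}$ states. This matches exhaustive search up to the constant in the exponent. The bound is unconditional, and it holds with known component alphabets and shortest counter-examples. We also determine, for every fixed architecture, exactly which components must be merged to escape it. If every block of the dependence graph fits in one hypothesis alphabet, learning takes polynomial time. Otherwise it takes $s^{\Theta(s)}$ queries.

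## 1. Introduction

Active automata learning [Ang87] builds a model of a black-box system from membership and equivalence queries. Its cost is polynomial in the number of states of the system. For a concurrent system this number can be the product of the component sizes, which suggests learning the components separately.

Neele and Sammartino [NS23] did so for synchronizing components with known alphabets. Henry, Mousavi, Neele and Sammartino [HMNS25] removed the need to know the alphabets. Their algorithm, CoalA, starts with one component per action and enlarges alphabets when the observations refute the current decomposition. They prove termination and report savings of up to five orders of magnitude in membership queries, but give no bound on the number of queries. As next steps they propose better local learners and better ways of choosing the decomposition.

This paper asks how far such improvements can go. A modest goal is a compositional learner that is never much worse than $\mathtt{L}^*$. For two components with $s$ states each, this would mean polynomially many queries in $s$. We prove that even this goal is out of reach, and we identify exactly the architectures for which it can be met.

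Our contributions are the following.

- We prove a lower bound of $s^{\Omega(s)}$ queries for compositional learning of two components over four actions. It covers randomized, computationally unbounded learners that know the true alphabets and may change their decomposition at every query. Exhaustive search matches it.
- We extend the bound to a dichotomy for all pairs of a target decomposition and a hypothesis decomposition (Theorem 4.2). Each pair admits either a polynomial-time learner or nothing substantially better than exhaustive search.
- We deduce that CoalA, with its recommended choice of smallest discrepancies, needs $2^{s^{\Omega(1)}}$ queries on systems that $\mathtt{L}^*$ learns with $O(s^4)$ queries (Corollary 7.2).
- We show that two features of the lower bound are necessary: a limit on hypothesis size, and the Teacher's freedom to choose among shortest counter-examples (Proposition 8.2).

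## 2. Related Work

The closest work is [NS23, HMNS25], whose model we use. Chen, Liu and Zhang [CLZ26] recently carried the same architecture over to timed systems, again with shortest counter-examples. Other compositional algorithms treat components that do not synchronize [LGHM23], whose outputs can be observed separately [Moe18], or that can be queried directly [FWA+25]. Muscholl and Walukiewicz [MW22] learn sound deterministic negotiations with polynomially many queries. They name the lack of canonical models as a main obstacle for more general distributed systems. Our lower bound shows that, for synchronizing components, the difficulty does not depend on the learning method.

Several lower bounds are known in neighboring settings. Equivalence queries alone do not suffice to learn DFAs efficiently [Ang90]. Caulfield and Seshia [CS19] prove exponential bounds for Cartesian products of concept classes with a single type of query. They also show that products become easy given equivalence queries, membership queries and one positive example, all of which are available here. Angluin and Kharitonov [AK95] prove hardness for intersections of an unbounded number of DFAs under cryptographic assumptions. Such representation-independent hardness cannot hold for a fixed number of components, where $\mathtt{L}^*$ is polynomial. We know of no earlier superpolynomial query bound for a fixed number of components.

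Our proof uses two established ideas. The first is to answer queries according to a language that has no small representation, but agrees with some target on every small sample. This is the certificate method of Hegedüs [Heg95] and of Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins [HPRW96]. The second is that a small randomized automaton can solve a repeated promise problem by guessing one position per repetition, while deterministic automata must be exponentially large. This appears in work of Rashid, Geffert and Yakaryılmaz on Las Vegas automata [RY14, GY15]. The problem we repeat is a form of the index problem of one-way communication [KNR99]. What we add is a way to enforce the promise through hidden actions in any 2-connected architecture, and a form of repetition that attains the optimal exponent $s\log s$.

## 3. Preliminaries

**Notation and terminology.** Let $\Sigma$ be a finite alphabet of actions. For a word $w$, we write $|w|_a$ for the number of occurrences of $a$, and $w|_\Gamma$ for the projection onto $\Gamma\subseteq\Sigma$. Alphabets and distributions are fixed throughout. Implicit constants and degrees of polynomials may depend on them.

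### 3.1. Transition Systems and Distributions

All labeled transition systems (LTSs) are finite and deterministic. The language $\mathcal L(T)$ of an LTS $T$ consists of the words enabled from its initial state. For LTSs $T_i$ over alphabets $\Sigma_i$ that cover $\Sigma$, the parallel composition has language

$$\mathcal L(T_1\parallel\dots\parallel T_n)=\{w\in\Sigma^* : w|_{\Sigma_i}\in\mathcal L(T_i)\text{ for all }i\}.$$

A *distribution* is a set $\Omega=\{\Sigma_1,\dots,\Sigma_n\}$ of nonempty alphabets covering $\Sigma$. As in [HMNS25], $\Omega\preccurlyeq\Omega'$ means that every member of $\Omega$ is contained in a member of $\Omega'$. We write $\mathcal C_\Omega(s)$ for the class of languages $\mathcal L(T_1\parallel\dots\parallel T_n)$ in which each $T_i$ is over $\Sigma_i$ and has at most $s$ states.

### 3.2. Compositional Learners

A Teacher holds a target $L$. A membership query asks whether a word is in $L$. An equivalence query submits a hypothesis, and the Teacher replies *yes* or returns a word on which the hypothesis and $L$ differ. The learner *succeeds* when it receives *yes*.

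**Definition 3.1** (Hypothesis over a distribution). A *hypothesis over* $\Omega'$ is a parallel composition of any number of LTSs whose alphabets cover $\Sigma$, each alphabet being contained in a member of $\Omega'$. Its *size* is the sum of the numbers of states of its components.

Several components may have the same alphabet, and successive hypotheses may use different alphabets. If $\Omega'$ consists of all nonempty proper subsets of $\Sigma$, the only restriction is that no component sees every action.

We use the following result and call its algorithm $\mathtt{L}^*$.

**Theorem 3.2** ([Ang87, RS93]). *A regular language whose minimal DFA has $\nu$ states can be learned with $O(\nu^2+\nu\log\mu)$ membership queries and at most $\nu$ equivalence queries, where $\mu$ bounds the length of counter-examples. Each conjecture is a DFA with at most $\nu$ states. The running time is polynomial in $\nu$ and $\mu$.*

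For a target in $\mathcal C_\Omega(s)$ we have $\nu\le s^n+1$.

## 4. Main Result and Overview of the Proof

### 4.1. Blocks of a Distribution

**Definition 4.1** (Block distribution). The *dependence graph* of $\Omega$ has vertex set $\Sigma$, and joins two distinct actions if some member of $\Omega$ contains both. A *block* is a maximal connected subgraph without a cut vertex, identified with its vertex set. We write $\widehat\Omega$ for the set of blocks.

We need three standard facts [Die17, Chapter 3]. Distinct blocks share at most one vertex. Every clique and every cycle lies in a block, so $\Omega\preccurlyeq\widehat\Omega$. Finally, the *fan lemma* says that in a 2-connected graph, if $|R|\ge2$ and $e\notin R$, then there are two paths from $e$ to $R$ that share only $e$.

**Theorem 4.2.** *Let $\Omega\preccurlyeq\Omega'$ be distributions of $\Sigma$.*

1. *If $\widehat\Omega\preccurlyeq\Omega'$, then $\mathcal C_\Omega(s)$ can be learned with hypotheses over $\Omega'$, from arbitrary counter-examples, in time polynomial in $s$ and the length of the longest counter-example.*
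2. *Otherwise there is $\gamma>0$ such that, for all large $s$, there is a random target in $\mathcal C_\Omega(s)$, with a Teacher returning shortest counter-examples, for which the following holds. For every learner and every $Q$, the probability of succeeding within $Q$ queries, having submitted only hypotheses over $\Omega'$ of size at most $2^{s^{1/8}}$, is at most $Q\cdot s^{-\gamma s}$.*

There are at most $(s+1)^{n|\Sigma|s}$ languages in $\mathcal C_\Omega(s)$, and a learner can submit them one by one. So the query complexity in case 2 is $s^{\Theta(s)}$.

**Example 4.3** (Running example). The distribution $\{\{a,b,c\},\{b,d\}\}$ equals its block distribution, so it can be learned in polynomial time without merging. In contrast, the only block of

$$\Omega_4=\{\{a,b,c\},\{a,b,d\}\}$$

is the whole alphabet. Case 2 therefore applies to every $\Omega'$ that does not have $\Sigma$ as a member. The same holds for $\{\{a,b\},\{b,c\},\{a,c\}\}$. It also holds for the multiparty, ring, bipartite and star architectures benchmarked in [HMNS25], which are connected by channels of two actions each.

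### 4.2. Overview of the Lower Bound

One component, the *receiver*, depends on a secret key. Other components, the *senders*, transmit data to it in many rounds. In each round a sender marks some data positions by an action that the receiver cannot see, and announces these positions only afterwards. The marks let a small sender enforce a promise: the marked data is either always $0$, or regularly $1$.

The receiver must decide which case holds. It cannot store the data, so it samples the positions listed in its key. On any fixed input, all but a fraction $s^{-\Omega(s)}$ of the keys give the right answer. Hence all targets are close to one ideal language, in which the answer is always right. But a component that misses the marks must be huge to be always right, so no small hypothesis represents the ideal language. The Teacher can thus keep answering for that language while revealing almost nothing about the key.

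Section 5 builds the communication mechanism, Section 6 builds the targets, and Section 7 proves the bound. In these sections we assume $\widehat\Omega\not\preccurlyeq\Omega'$.

## 5. Hidden Communication along Cycles

Fix a block $K$ contained in no member of $\Omega'$, and hence in no member of $\Omega$. Then $|K|\ge3$ and $K$ is 2-connected. Choose $R\in\Omega$ containing an edge of $K$. As $R$ is a clique, $R\subseteq K$. Put $E=K\setminus R$, which is nonempty. The alphabet $R$ will be that of the receiver.

For each $e\in E$, the fan lemma gives two paths

$$e=c_1,c_2,\dots,c_k\qquad\text{and}\qquad e,d_1,\dots,d_{k'}$$

that share only $e$, with $c_k,d_{k'}\in R$ and $k\ge2$. Choose a *sender alphabet* $S_e\in\Omega$ containing $e$ and $d_1$. Note that $S_e\ne R$. Let $C=c_1\cdots c_k$, $D=d_1\cdots d_{k'}$ and $M=|\Sigma|$, so that $k,k'<M$. For $x\in\{0,1,2\}$ define

$$u_e(x,0)=D\,C\cdot C^{Mx}D^MC^{M(2-x)},\qquad u_e(x,1)=c_1D\,c_2\cdots c_k\cdot C^{Mx}D^MC^{M(2-x)}.$$

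These two words differ only in the position of one occurrence of $e$.

**Definition 5.1** (Frame). An *ordering* is a word over $R$ containing each action of $R$ once. Fix one ordering $\pi_0$ and an order on $E$. A *frame* is a word

$$\pi\cdot\prod_{e\in E}u_e(x,\mu_e),$$

where $\pi$ is an ordering, $x\in\{0,1,2\}$ and $\mu_e\in\{0,1\}$. The displayed factors are its *segments*, and $x$ is its *symbol*. The frame is *$e$-marked* if $\mu_e=1$, and *regular* if $\pi=\pi_0$. Its *$\Gamma$-view* is its projection onto $\Gamma$.

**Example 5.2.** For $\Omega_4$ take $R=\{a,b,d\}$, $E=\{c\}$, $C=ca$ and $D=b$. The second segment starts with $bca$ in an unmarked frame and with $cba$ in a marked one. The receiver sees $ba$ in both cases.

Corresponding segments of any two frames are permutations of each other. So all $\Gamma$-views have the same length, with segment boundaries at fixed positions. We record three properties.

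- **(F1)** If $e\notin\Gamma$, the $\Gamma$-view does not depend on $\mu_e$.
- **(F2)** The $R$-view determines $\pi$ and $x$. The $S_e$-view determines $x$ and $\mu_e$.
- **(F3)** If $R\not\subseteq\Gamma$, every regular frame has the same $\Gamma$-view as an irregular frame with the same symbol and marks.

For (F2), project the segment $u_e$ onto $\{c_k,d_{k'}\}$ and onto $\{c_1,d_1\}$, respectively. For (F3), move an action of $R\setminus\Gamma$ to another position in $\pi_0$.

Call $w$ *well-formed* if, for every $\Gamma\in\Omega$, the word $w|_\Gamma$ is a prefix of a concatenation of $\Gamma$-views. Such a word need not be a sequence of frames, because components can run ahead of each other. The next lemma shows that they still agree on the symbols.

**Lemma 5.3.** *Let $w$ be well-formed, and suppose $w|_R$ begins with $t$ complete views, with symbols $x_1,\dots,x_t$.*

1. *Every action occurs in $w$ at least $t$ times as often as in one frame.*
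2. *For each $e\in E$, the word $w|_{S_e}$ begins with $t$ complete views, with symbols $x_1,\dots,x_t$.*

*Proof.* In a concatenation of frames, the frame number and segment containing the $i$th occurrence of an action depend only on $i$ and the action. Assign the occurrences in $w$ to frames and segments by the same rule. The ordering segments of the first $t$ frames are complete, since their actions lie in $R$.

Fix $j\le t$ and $e\in E$. Let $v$ be the subsequence of $w$ assigned to the segment for $e$ in frame $j$. By well-formedness, for each $\Gamma\in\Omega$ the word $v|_\Gamma$ is a prefix of the projection of some $u_e(x,\mu)$. Each pair $\{c_i,c_{i+1}\}$ lies in a member of $\Omega$, so the projection of $v$ onto it is a prefix of $(c_ic_{i+1})^{2M+1}$. Similarly, its projection onto $\{d_i,d_{i+1}\}$ is a prefix of $(d_id_{i+1})^{M+1}$. Every prefix $p$ of $v$ therefore satisfies

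$$0\le|p|_{c_i}-|p|_{c_{i+1}}\le1,\qquad 0\le|p|_{d_i}-|p|_{d_{i+1}}\le1.\tag{1}$$

By assumption, $v$ contains all $2M+1$ occurrences of $c_k$ and all $M+1$ occurrences of $d_{k'}$. By (1), it contains all occurrences of the other actions of the segment too. This proves the first claim, and shows that $w|_{S_e}$ begins with $t$ complete views.

Let $x'$ be the symbol of the $j$th of these views. Let $p$ be the prefix of $v$ ending at the second occurrence of $d_{k'}$. The $R$-view gives $|p|_{c_k}=1+Mx_j$. By (1) we have $2\le|p|_{d_1}\le k'+1\le M$. So the projection of $p$ onto $\{c_1,d_1\}$ ends strictly inside the factor $d_1^M$ coming from $D^M$, and $|p|_{c_1}=1+Mx'$. Applying (1) again gives

$$0\le M(x'-x_j)\le k-1<M.$$

Hence $x'=x_j$. ∎

## 6. The Hard Systems

Let $q\ge4$ be a power of two, and put $N=q^3$ and $B=q^4$. Identify the points of $\mathbb F_q^3$ with $0,\dots,N-1$ in any fixed way. For a set $X$ of points, let $\langle X\rangle\in\{0,1\}^N$ be its characteristic string.

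A *direction* is one of the $q^2$ vectors $\theta\in\{1\}\times\mathbb F_q^2$. The *planes* of direction $\theta$ are $P_{\theta,i}=\{p:\theta\cdot p=i\}$ for $i\in\mathbb F_q$. They partition the points. We need a standard second-moment bound.

**Lemma 6.1.** *If one plane of each direction is chosen, at most $q^2$ points lie on no chosen plane.*

*Proof.* Let $Z$ count the chosen planes through a uniformly random point. Any two distinct directions are linearly independent. So $Z$ is a sum of $q^2$ pairwise independent indicators, each of mean $1/q$. Thus $\mathbb E Z=q$ and $\operatorname{Var}Z\le q$. Chebyshev's inequality gives $\Pr[Z=0]\le1/q$. ∎

### 6.1. Scripts

**Definition 6.2** (Script). A *type* is a pair $(e,\theta)$ of an action $e\in E$ and a direction.

- A *round* of type $(e,\theta)$ is a sequence of $2N$ frames whose symbols spell $\langle X\rangle\langle P\rangle$. Here $P$ is a plane of direction $\theta$, and either $P\subseteq X$ (a *hit*) or $P\cap X=\emptyset$ (a *miss*). The $e$-marked frames are exactly those in the first half that correspond to points of $P$.
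- A *group* consists of $q$ rounds of one type.
- A *phase* consists of one group of each type, in a fixed order, followed by one frame with symbol $2$.
- A *script* consists of $BN=q^7$ phases.

Orderings, and marks not mentioned above, are unconstrained.

A script is *$e$-negative* if all its rounds of types $(e,\cdot)$ are misses. It is *$e$-positive* if each of its groups of types $(e,\cdot)$ contains a hit. It is *valid* if, for every $e\in E$, it is $e$-negative or $e$-positive.

All scripts have the same number $m=q^7(2|E|q^6+1)$ of frames. Let $\ell$ be one more than the number of actions in a script, so $\ell=O(q^{13})$.

### 6.2. The Senders and the Receiver

**Senders.** The *monitor* for $e$ reads the symbol and the $e$-mark of successive frames. It does not count phases. It performs three checks and blocks if one fails.

1. It tracks the position in the current phase. It requires the symbol $2$ at the last position and a symbol in $\{0,1\}$ elsewhere.
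2. It checks the format of each round of type $(e,\theta)$. The first mark identifies $P$ as the plane of direction $\theta$ through that point. The symbol at that mark identifies the round as a hit or a miss. Storing these two items until the round ends suffices for the check.
3. Among its own rounds and groups, it records whether the current group has a hit, whether any round was a hit, and whether any completed group had no hit. It blocks when the last two both hold.

A sequence of $m$ frames is a valid script exactly when no monitor blocks on it.

For each $\Gamma\in\Omega\setminus\{R\}$, define an LTS $T_\Gamma$ that parses its input into $\Gamma$-views, using a prefix tree of constant size. On completing a view it advances the monitors of all $e$ with $S_e=\Gamma$, which is possible by (F2). If one of them blocks, the last action of the view is disabled. If the $\Gamma$-views are empty, $T_\Gamma$ has no transitions.

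The monitors share a position counter with $O(q^6)$ values, and at most one of them stores a plane at any time. So $T_\Gamma$ has $O(q^7)$ states.

**Receiver.** Fix an action $z\in R$. A *key* is an array $r=(r_{b,j})$, with $1\le b\le B$ and $1\le j\le N$, in which each row is a permutation of the $N$ points.

The LTS $T^r$ over $R$ parses its input into $R$-views. It stores a row number $b$, a counter $y$ modulo $N$, a register that is empty or holds one bit, and a flag. Initially $b=1$, $y=r_{1,1}$, the register is empty and the flag is down. On completing a view with ordering $\pi$ and symbol $x$, it acts as follows.

1. If $\pi\ne\pi_0$, it raises the flag.
2. If $x\in\{0,1\}$ and $y=0$, it *samples* $x$. If the register is empty, this means storing $x$. Otherwise it raises the flag if both $x$ and the stored bit are $1$, and in either case empties the register.
3. If $x\in\{0,1\}$, it then decrements $y$ modulo $N$.
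4. If $x=2$, let $j$ be the unique index with $y=r_{b,j}$. It moves $(b,y)$ to the entry after $r_{b,j}$, reading the key row by row. If there is no such entry, it *halts*.

After halting, $T^r$ can perform a single $z$ if the flag is raised, and nothing otherwise.

The index $j$ is determined by $b$ and $y$, so it is not stored. Hence $T^r$ has $O(BN)=O(q^7)$ states. Define

$$L_r=\mathcal L\Big(T^r\parallel\ \big\Vert_{\Gamma\ne R}T_\Gamma\Big),\qquad L_*=\bigcup_rL_r .$$

### 6.3. Correctness

Suppose the symbols read by $T^r$ pass the first check of a monitor. Each phase then has a multiple of $N$ symbols from $\{0,1\}$, so $y$ is back at its starting value when the symbol $2$ arrives. Thus $T^r$ uses one key entry per phase and halts after exactly $m$ views, whatever the key.

Index the phases by the pairs $(b,j)$. In phase $(b,j)$ the receiver samples position $r_{b,j}$ in each half of each round. Consequently:

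> **(∗)** On a script, $T^r$ raises its flag exactly when some frame is irregular, or some $r_{b,j}$ lies on the plane of a hit in phase $(b,j)$.

Put $\varepsilon=(3/q)^{q^7}$. From now on, $r$ is a uniformly random key.

**Lemma 6.3.** *On a valid script that contains a hit, $T^r$ raises its flag with probability at least $1-\varepsilon$.*

*Proof.* The script is $e$-positive for some $e$, so every phase contains a hit of every direction. By Lemma 6.1, at most $q^2$ values of $r_{b,j}$ avoid the planes of all hits in phase $(b,j)$. By (∗), the flag stays down with probability at most $(q^{2N}/N!)^B$. Since $N!\ge(N/3)^N$ and $N=q^3$, this is at most $(3/q)^{BN}$. ∎

**Proposition 6.4.**

1. *For a valid script $\sigma$, we have $\sigma z\in L_*$ if and only if $\sigma$ contains an irregular frame or a hit.*
2. *For every word $w$, the probability that $L_r$ and $L_*$ disagree on $w$ is at most $\varepsilon$. It is zero if $|w|<\ell$.*

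*Proof.* (1) Every $T_\Gamma$ accepts $\sigma|_\Gamma$. If $z\in\Gamma$, it then enables $z$. Indeed, $z$ starts some $\Gamma$-view, and monitors block only at the last action of a view of length at least two. So $\sigma z\in L_r$ exactly when $T^r$ raises its flag. The claim follows from (∗), Lemma 6.3 and $\varepsilon<1$.

(2) Since $L_r\subseteq L_*$, we may assume that $w\in L_{r'}$ for some key $r'$. Then $w$ is well-formed, because $z$ starts an $R$-view. Only the receiver depends on the key.

By Lemma 5.3, the symbols of the complete views in $w|_R$ have passed the monitors. So every receiver halts on this input exactly when it has read $m$ views. Therefore $w$ belongs to every $L_r$, unless $w|_R$ consists of $m$ views followed by $z$.

In that remaining case, Lemma 5.3(1) and the extra $z$ give $|w|\ge\ell$. For the first $m$ views, combine the orderings read by the receiver, the common symbols, and the $e$-marks read by the monitor for each $e$. This gives a sequence of frames on which no monitor blocks, hence a valid script $\sigma$ with $w|_R=(\sigma z)|_R$.

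If $\sigma$ has an irregular frame, every receiver accepts $w|_R$. Otherwise $\sigma$ contains a hit, because $T^{r'}$ raised its flag. Lemma 6.3 then applies. ∎

## 7. The Lower Bound

### 7.1. The Ideal Language Has No Small Decomposition

**Proposition 7.1.** *Suppose $q^9\le2^{q/2}$. Every hypothesis $\mathcal H$ over $\Omega'$ of size $h\le2^{q/8-4}$ disagrees with $L_*$ on a word of length at most $\ell$.*

*Proof.* Suppose not. Then each component of $\mathcal H$ accepts the projection of every word of $L_*$ of length $\ell$.

For a type $(e,\theta)$, a vector $\xi\in\{0,1\}^{\mathbb F_q}$ and $i\in\mathbb F_q$, let $\rho(\xi,i)$ be the round with

$$X=\bigcup_{j:\,\xi_j=1}P_{\theta,j},\qquad P=P_{\theta,i}.$$

We use regular frames and only the required marks. This round is a hit exactly when $\xi_i=1$.

Form a random script $\sigma$ as follows. For each round, independently choose $(\xi,i)$ uniformly among the $q2^{q-1}$ pairs with $\xi_i=0$. End each phase with a regular unmarked frame. By Proposition 6.4(1), $\sigma z\notin L_*$, so some component always rejects its projection of $\sigma z$. We show that each component does so with probability at most $2^{-q/2}$. As there are at most $h<2^{q/2}$ components, this is a contradiction.

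Let $H$ be a component, with alphabet $\Gamma$. Since $K\not\subseteq\Gamma$, one of two cases holds.

*Case $R\not\subseteq\Gamma$.* By (F3), we can make the first frame of $\sigma$ irregular without changing its $\Gamma$-view. The resulting script $\sigma'$ is valid, and $\sigma'z\in L_*$. So $H$ always accepts $(\sigma z)|_\Gamma=(\sigma'z)|_\Gamma$.

*Case $e\notin\Gamma$ for some $e\in E$.* Complete $H$ with a rejecting sink. Consider a round of type $(e,\theta)$ and condition on all earlier rounds, which fixes the state of $H$ at its start. By (F1), the state reached after the first half of $\rho(\xi,i)$ depends only on $\xi$. Call it $\varphi(\xi)$.

Say that the round is *ambiguous* if there is $\xi'$ with $\varphi(\xi')=\varphi(\xi)$ and $\xi'_i=1$. In that event the hit $\rho(\xi',i)$ leads $H$ to the same state as $\rho(\xi,i)$, because their second halves are equal.

For a fiber $F$ of $\varphi$, let $d(F)$ be the number of coordinates that vanish on all of $F$. Then $|F|\le2^{q-d(F)}$. There are at most $h+1\le2^{q/8-3}$ fibers. Splitting them according to whether $d(F)\le q/8$, the number of unambiguous pairs is

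$$\sum_F|F|\,d(F)\ \le\ 2^q\cdot\frac q8+(h+1)\,2^{7q/8}\,q\ \le\ q\,2^{q-2}.$$

So the round is ambiguous with conditional probability at least $1/2$. A group of $q$ such rounds has no ambiguous round with probability at most $2^{-q}$.

There are $q^9$ groups of types $(e,\cdot)$. Except with probability $q^92^{-q}\le2^{-q/2}$, each has an ambiguous round. In that event, replace one ambiguous round per group by its corresponding hit. The state of $H$ at the end of every round is unchanged. The new script $\sigma'$ is $e$-positive, and $e'$-negative for all $e'\ne e$. Hence $\sigma'z\in L_*$, so $H$ accepts $(\sigma'z)|_\Gamma$, and therefore also $(\sigma z)|_\Gamma$. ∎

### 7.2. The Teacher

*Proof of Theorem 4.2(2).* Choose a constant $\kappa$ such that all components of Section 6 have at most $\kappa q^7$ states. Let $q$ be the largest power of two with $\kappa q^7\le s$. Then $L_r\in\mathcal C_\Omega(s)$ and $q=\Theta(s^{1/7})$. For a suitable $\gamma>0$ and all large $s$,

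$$\varepsilon\le s^{-\gamma s},\qquad q^9\le2^{q/2},\qquad 2^{s^{1/8}}\le2^{q/8-4}.$$

Call a hypothesis *admissible* if it is over $\Omega'$ and has size at most $2^{s^{1/8}}$. For each admissible $\mathcal H$, fix a shortest word $w_{\mathcal H}$ on which it disagrees with $L_*$. By Proposition 7.1, $|w_{\mathcal H}|\le\ell$.

The Teacher for $L_r$ answers truthfully with shortest counter-examples, and chooses $w_{\mathcal H}$ whenever it is one. By Proposition 6.4(2), $L_r$ and $L_*$ agree on all words shorter than $\ell$. So if they also agree on $w_{\mathcal H}$, the Teacher returns $w_{\mathcal H}$.

Fix the random choices of the learner. Consider the *ideal run*, in which membership queries are answered according to $L_*$ and each $\mathcal H$ is answered by $w_{\mathcal H}$. Stop it after $Q$ queries or at the first inadmissible hypothesis. This run does not depend on $r$, never succeeds, and involves at most $Q$ queried or returned words.

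By Proposition 6.4(2), with probability at least $1-Q\varepsilon$ the target $L_r$ agrees with $L_*$ on all these words. The real run then follows the ideal run until it is stopped. Averaging over the learner's random choices proves the bound. ∎

### 7.3. Consequences for Alphabet Refinement

We recall what we need of the algorithm of [HMNS25]. Each local learner submits a minimal LTS consistent with its observation table. A distribution is refuted by a negative observation $w$ together with positive observations that match the projections of $w$ on all current alphabets. The algorithm then adds a *discrepancy* as a new alphabet. As shown in [HMNS25, Section 6.2], the discrepancies are exactly the sets $\delta$ such that $w|_\delta$ differs from the $\delta$-projection of each of these positive observations.

**Corollary 7.2.** *For all large $s$, the algorithm of [HMNS25] needs more than $2^{s^{1/9}}$ queries on some target in $\mathcal C_{\Omega_4}(s)$, with a Teacher returning shortest counter-examples. This holds if it is given $\Omega_4$. It also holds if it starts from singleton alphabets, chooses inclusion-minimal discrepancies, and its optional optimization step never creates the alphabet $\Sigma$. On the same targets, $\mathtt{L}^*$ uses $O(s^4)$ queries.*

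*Proof.* Let $\Omega'$ consist of the 14 nonempty proper subsets of $\Sigma$, and use the targets $L_r$.

First, all hypotheses are over $\Omega'$. A negative observation is rejected by one of the two true components, which accepts the projections of all positive observations. The alphabet of that component is therefore a discrepancy. So $\Sigma$ is never an inclusion-minimal discrepancy.

Second, hypotheses grow slowly. Every word in $L_r$ has length $O(\ell)=O(s^2)$, since the receiver halts after $m$ views and every sender view contains a shared action. Each positive table entry is the projection of a word of $L_r$ that is a prefix of a queried word or counter-example. The prefix tree of these entries is consistent with the table whenever any LTS is. So after $Q\ge1$ queries the hypothesis has size $O(Qs^2)$.

For $Q\le2^{s^{1/9}}$ and large $s$, this is below $2^{s^{1/8}}$. By Theorem 4.2(2), the algorithm succeeds within that many queries with probability at most $2^{s^{1/9}}s^{-\gamma s}<1$.

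The bound for $\mathtt{L}^*$ follows from Theorem 3.2, with $\nu\le s^2+1$ and shortest counter-examples of polynomial length. ∎

## 8. Matching Upper Bounds

### 8.1. Learning over the Blocks

Let $A$ be an LTS over $\Sigma$ and $\Delta$ a distribution. A *violation* of $\Delta$ in $A$ consists of a word $w\notin\mathcal L(A)$ and words $w_\Gamma\in\mathcal L(A)$ with $w_\Gamma|_\Gamma=w|_\Gamma$, one for each $\Gamma\in\Delta$. This is a counter-example to a distribution in the sense of [HMNS25], taken with respect to $A$.

Suppose $\Omega\preccurlyeq\Delta$. A target in $\mathcal C_\Omega(s)$ that contains all the $w_\Gamma$ also contains $w$. So $|\Delta|+1$ membership queries turn a violation into a counter-example to $A$.

**Lemma 8.1.** *Given an LTS $A$ over $\Sigma$, one can compute in polynomial time either a hypothesis over $\widehat\Omega$ with language $\mathcal L(A)$, or a violation of $\widehat\Omega$ in $A$.*

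*Proof.* Let $A$ have $\nu$ states. For each action $a$, form a graph on these states with an edge $p\to p'$ if some word in $(\Sigma\setminus\{a\})^*a$ leads from $p$ to $p'$. Label the edge with such a word of length at most $\nu$. From the initial state, follow a simple path into a simple cycle and repeat the cycle forever. If no cycle is reachable, follow a longest path instead.

Let $\omega_{a,1},\omega_{a,2},\dots$ be the labels read. This sequence is generated by a pointer with at most $\nu$ values. The word $W_{a,j}=\omega_{a,1}\cdots\omega_{a,j}$ is defined and lies in $\mathcal L(A)$ whenever some word of $\mathcal L(A)$ contains $j$ occurrences of $a$.

Fix a block $K$. For $a\in K$, let $V_a$ be the connected component of $a$ in the dependence graph after deleting the edges of $K$. These sets are pairwise disjoint, since otherwise some cycle would use edges both inside and outside $K$. Every other block is connected and has no edge of $K$. So it lies in one $V_a$ or avoids them all.

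For $y\in K^*$, obtain $\lambda_K(y)$ by replacing the $j$th occurrence of each $a$ with $\omega_{a,j}|_{V_a}$, provided all these words exist. Then $\lambda_K(y)|_K=y$. For every block $K'\ne K$,

$$\lambda_K(y)|_{K'}=\begin{cases}W_{a,|y|_a}|_{K'}&\text{if }K'\subseteq V_a,\\ \epsilon&\text{if }K'\text{ avoids every }V_a.\end{cases}\tag{2}$$

The language $\{y:\lambda_K(y)\in\mathcal L(A)\}$ is accepted by an LTS $H_K$ with at most $\nu^{|K|+1}$ states. It stores a state of $A$ and one pointer for each $a\in K$.

Compare $\mathcal H=\Vert_KH_K$ with $A$ by a product construction, which takes polynomial time since $\Omega$ is fixed. If they are equivalent, return $\mathcal H$. Otherwise we obtain a word $v$ of polynomial length on which they differ.

- If $v\in\mathcal L(\mathcal H)\setminus\mathcal L(A)$, then $w=v$ and the words $w_K=\lambda_K(v|_K)$ form a violation.
- If $v\in\mathcal L(A)\setminus\mathcal L(\mathcal H)$, some $H_K$ rejects $v|_K$. The word $w=\lambda_K(v|_K)$ is defined, because $v\in\mathcal L(A)$, and it is not in $\mathcal L(A)$. Take $w_K=v$, and take the words given by (2) for the other blocks. This is a violation. ∎

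*Proof of Theorem 4.2(1).* Run $\mathtt{L}^*$ and forward its membership queries to the Teacher. If a conjecture rejects $\epsilon$, return $\epsilon$ as a counter-example. If its language is not prefix-closed, find an accepted word of polynomial length with a rejected prefix. Two membership queries show which of the two is a counter-example.

Any other conjecture is an LTS $A$, and we apply Lemma 8.1. A violation yields a counter-example by membership queries. A hypothesis over $\widehat\Omega$ is also over $\Omega'$, so we submit it and forward the reply.

There are at most $s^n+1$ conjectures, and all counter-examples that we produce ourselves have polynomial length. The time bound follows from Theorem 3.2. ∎

### 8.2. Relaxing the Assumptions

Theorem 4.2(2) limits the size of hypotheses, and lets the Teacher choose among shortest counter-examples, as the model of [HMNS25] does. Neither feature can be removed. The following bounds count queries only.

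**Proposition 8.2.** *For every $\Omega$, the class $\mathcal C_\Omega(s)$ can be learned with hypotheses over $\Omega$ in each of the following ways:*

1. *with polynomially many queries and hypotheses of size $2^{O(s^n)}$, from shortest counter-examples;*
2. *given $s$, with $O(s\log s)$ equivalence queries and hypotheses of size at most $ns$, if the Teacher always returns the lexicographically first shortest counter-example.*

*Proof.* (1) Run $\mathtt{L}^*$ as above, but let $H_i$ be the determinized projection of the conjecture $A$ onto $\Sigma_i$. It has $2^{O(s^n)}$ states, and $\mathcal L(A)\subseteq\mathcal L(\Vert_iH_i)$. If equality holds, submit $\Vert_iH_i$. Otherwise a shortest word in the difference, together with shortest preimages in $\mathcal L(A)$ of its projections, is a violation of $\Omega$. These words have length $2^{O(s^n)}$. The query bound of Theorem 3.2 depends only logarithmically on this length.

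(2) We use a halving argument; see [BBS00] for earlier work on the power of smallest counter-examples. Let $\mathcal V\subseteq\mathcal C_\Omega(s)$ be the set of remaining candidates. Go through all words in length-lexicographic order. At each word, split the candidates still retained according to whether they contain it, and retain a larger part. Submit the last candidate left.

If the Teacher returns $w$, the target agrees with this candidate on all earlier words. So it lies in the part discarded at $w$, which has at most $|\mathcal V|/2$ members. Continue with that part. Initially $\log|\mathcal V|=O(s\log s)$. ∎

## 9. Conclusion

For every fixed architecture, the blocks of the dependence graph form the finest decomposition that a learner can keep while remaining polynomial. Splitting even one block raises the worst-case cost to $s^{\Theta(s)}$ queries, for hypotheses of up to $2^{s^{1/8}}$ states.

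This is consistent with the experimental savings of [HMNS25], since our targets and Teacher are designed for the worst case. It does limit what can be guaranteed. No choice of local learner, hypothesis construction or discrepancy gives a polynomial bound unless the algorithm is prepared to merge a whole block, even when no observation refutes its current distribution.

Two questions remain open. The hypothesis size at which polynomially many queries become possible lies between $2^{s^{1/8}}$ and $2^{O(s^n)}$, and we do not know its exact order. We also do not know whether lexicographically first counter-examples allow polynomial running time, rather than just polynomially many queries.
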